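\documentclass[11pt,letterpaper]{article}

\usepackage{paralist,amsmath,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\title{Implicit learning in PAC-Semantics by comparing two products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\;\;\;\rule{7pt}{7pt}\medskip}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wacc}{W_{\mathrm{acc}}}
\newcommand{\Wrej}{W_{\mathrm{rej}}}

\begin{document}
\maketitle

\begin{abstract}
Juba showed that an efficient decision procedure for a restriction-closed set
of proofs can be made to draw on knowledge that is never written down, and is
only witnessed by partially obscured examples. We give a simpler proof of this
theorem. The original argument rewrites the steps of a formal proof and then
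appeals to Hoeffding's inequality. We change the reduction so that neither is
needed: we pass the constant ``true'' to the decision procedure as a
hypothesis, and we choose our answer by comparing two products. The analysis
then rests on the identity $(1+y)(1-y)=1-y^2$ and one use of Markov's
inequality. It also dispenses with one of the theorem's two closure
assumptions, along with a third that the original proof uses tacitly.
\end{abstract}

\section{Introduction}

Valiant's PAC-Semantics~\cite{valiant00} allows a conclusion to rest partly on
stated rules and partly on observations. Say we are told that parcels with a
blue label travel by air, and that parcels that travel by air arrive
overnight. After an hour in the sorting room, where nearly every label we see
is blue, we may conclude that nearly every parcel arrives overnight. We never
saw a delivery, and nobody told us the premise that labels are usually blue.

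Juba~\cite[Theorem 13]{juba12} (see also \cite{juba13}) proved that an
algorithm can exploit such a missing premise {\em without finding it}. His
reduction plugs each partial example into the query and the stated rules, and
runs a classical decision procedure on what remains. Its analysis has two
ingredients beyond the definitions. The first is a transformation of proofs,
in which each use of a learned premise is replaced by an axiom and every line
is restricted. The second is Hoeffding's inequality~\cite{hoeffding63}, which
shows that the fraction of failed runs is close to its mean.

We show that both ingredients can be removed. For the first, observe that
every premise witnessed by an example restricts to the {\em same} formula,
namely $1$. So, although we don't know the premises, we do know their
restrictions, and we can just hand these to the decision procedure. For the
second, we don't estimate the fraction of failed runs at all. We let two
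gamblers take opposite sides of the same small bet on each run, and we believe
whoever ends up richer. The product of their fortunes is at least
$(1-\gamma^2)^m$ after $m$ runs, whatever happens, while the mistaken gambler's
expected fortune is at most this same quantity. To come out ahead he needs at
least its {\em square root}, which is far more than he can expect.

The original proof is already short, and the saving is mainly in what a proof
must rely on. Ours quotes no concentration bound and never looks at a rule of
inference. In particular, it does not need the rules to be restriction-closed,
and it avoids a step that fails for some of the sets of proofs that the theorem
allows (Appendix~\ref{app}). The price is a constant factor in the number of
examples.

\paragraph{Relationship to other work}
The problem, the idea of running the decision procedure once per restricted
example, and the two events that control its answer are all due to
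Juba~\cite{juba12}. He in turn builds on Khardon and Roth's learning to
reason~\cite{kr97} and Michael's model of partial information~\cite{michael10}.
The later versions for first-order logic by Belle and
Juba~\cite[Theorem 13]{bj19} and for linear arithmetic by Rader et
al.~\cite[Theorem 10]{rmbj21} also count outcomes and invoke Hoeffding's
inequality. These two theorems use complete procedures for entailment, for
which discarding a witnessed premise is harmless.

Our gamblers are borrowed as well. Betting on both sides is how Shafer and
Vovk~\cite{sv01} prove the law of large numbers, and the two fortunes are
capital processes of the kind studied by Waudby-Smith and Ramdas~\cite{wsr24}.
Applying Markov's inequality to a product of independent factors also underlies
Chernoff's method (see Mulzer's survey~\cite{mulzer18}). Those arguments
typically go on to estimate a logarithm or a moment generating function,
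whereas we only multiply one fortune by the other. This step is akin to the
geometric mean in Bhattacharyya's bound and in the textbook analysis of
majority voting~\cite{sipser}, and it may well be folklore.

\section{Definitions and preliminaries}

We work in the setting of \cite{juba12}, and recall only the parts we use.

\paragraph{PAC-Semantics.}
Formulas are built from the constants $0,1$ and the variables $x_1,\ldots,x_n$
by negation and threshold connectives $[\sum_ic_i\theta_i\geq b]$. For a set of
formulas $H$, the formula $[H\Rightarrow\varphi]$ is false at exactly those
assignments that satisfy all of $H$ and falsify $\varphi$.

\begin{definition}[Validity]
A formula is {\em $(1-\epsilon)$-valid} under a distribution $D$ on
$\{0,1\}^n$ if an assignment drawn from $D$ satisfies it with probability at
least $1-\epsilon$.
\end{definition}

\paragraph{Partial observability.}
A {\em masking process} $M$ turns an assignment $x$ into a {\em partial
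assignment} $\rho\in\{0,1,*\}^n$ by overwriting some entries with $*$. The
choice of entries may be random and may depend on $x$. We call any $\rho$
obtainable in this way {\em consistent} with $x$, and write $M(D)$ for the
distribution of $\rho$ when $x$ is drawn from $D$. Our examples are independent
draws from $M(D)$.

\begin{definition}[Restriction and witnessing]
The {\em restriction} $\theta|_\rho$ is obtained by simplifying $\theta$ from
the leaves up, as follows.
\begin{compactitem}
\item A variable set by $\rho$ is replaced by its value.
\item A negated constant is replaced by the opposite constant.
\item In a threshold connective, the constant arguments are moved to the
right-hand side. If the inequality then has the same truth value for all
Boolean values of the remaining arguments, it is replaced by that value.
\end{compactitem}
We say that $\rho$ {\em witnesses} $\theta$ (to be true) if $\theta|_\rho=1$,
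and we put $H|_\rho=\{\theta|_\rho:\theta\in H\}$.
\end{definition}

None of these three steps changes the value of a formula at an assignment with
which $\rho$ is consistent. Hence
\begin{equation}\label{same-value}
\theta|_\rho(x)=\theta(x)\qquad\text{whenever $\rho$ is consistent with $x$.}
\end{equation}

\paragraph{Proof systems.}
Let $\calS$ be a set of proofs in a sound proof system. We write
$H\vdash_\calS\varphi$ if $\calS$ contains a proof of $\varphi$ whose
hypotheses all lie in $H$.

\begin{definition}[Restriction-closed set]
$\calS$ is {\em restriction-closed} if $H\vdash_\calS\varphi$ implies
$H|_\rho\vdash_\calS\varphi|_\rho$ for every partial assignment $\rho$.
\end{definition}

\begin{definition}[Limited decision problem]
An algorithm $A$ solves the {\em limited decision problem} for $\calS$ if
$A(\varphi,H)$ accepts when $H\vdash_\calS\varphi$ and rejects when
$H\not\models\varphi$. On other inputs it may give either answer.
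\end{definition}

As is implicit in \cite{juba12}, the time bound $T(n,|\varphi|,|H|)$ for $A$ is
taken to be nondecreasing and to cover the one pass over the input that
computes a restriction. We do not count the constant formula $1$ toward $|H|$.
We will return to this convention, and to the cost of arithmetic, after the
proof.

\section{Inferences from incomplete data by comparing two products}

The reduction appears as Algorithm~\ref{alg}. One may think of $\Wrej$ and
$\Wacc$ as the fortunes of gamblers who bet, respectively, that $A$ rejects
more often and less often than an $\epsilon$ fraction of the time.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Parameter}{parameter}
\Parameter{An algorithm $A$ for the limited decision problem for $\calS$.}
\Input{Query $\varphi$, hypotheses $H$, numbers
$\epsilon,\gamma,\delta\in(0,1)$, access to $M(D)$.}
\Begin{
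$m\leftarrow\lceil\frac{2}{\gamma^2}\ln\frac{1}{\delta}\rceil$\;
\For{$i=1,\ldots,m$}{
  Draw a fresh example $\rho$.\;
  $X_i\leftarrow 1$ if $A(\varphi|_\rho,\,H|_\rho\cup\{1\})$ rejects, and
  $X_i\leftarrow 0$ otherwise.\;
}
$\Wrej\leftarrow\prod_{i}\bigl(1+\gamma(X_i-\epsilon)\bigr)$,\quad
$\Wacc\leftarrow\prod_{i}\bigl(1-\gamma(X_i-\epsilon)\bigr)$\;
\Return{{\em Reject} if $\Wrej>\Wacc$, and {\em Accept} otherwise}
}
\caption{CompareProducts}\label{alg}
\end{algorithm}

\begin{theorem}[Implicit learning; Juba~\cite{juba12}]\label{main}
Let $\calS$ be a restriction-closed set of proofs whose limited decision
problem is solved in time $T(n,|\varphi|,|H|)$. There is an algorithm that,
given $\varphi$, $H$ and $\epsilon,\gamma,\delta\in(0,1)$, uses
$O(\frac{1}{\gamma^2}\log\frac{1}{\delta})$ examples and time
$O(T(n,|\varphi|,|H|)\frac{1}{\gamma^2}\log\frac{1}{\delta})$, and for every
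$D$ and $M$, with probability at least $1-\delta$,
\begin{compactenum}[(i)]
\item rejects if $[H\Rightarrow\varphi]$ is not $(1-\epsilon-\gamma)$-valid
under $D$, and
\item accepts if $H\cup\Psi\vdash_\calS\varphi$ for some
$\Psi=\{\psi_1,\ldots,\psi_k\}$ whose members are simultaneously witnessed with
probability at least $1-\epsilon+\gamma$ over $M(D)$.
\end{compactenum}
\end{theorem}
\begin{proof}
Algorithm~\ref{alg} makes $m$ calls to $A$, on instances no larger than the
input, and $O(m)$ arithmetic operations. Let its $i$th example $\rho$ be
obtained by masking $x$.

If $x$ falsifies $[H\Rightarrow\varphi]$, then by (\ref{same-value}) it
satisfies $H|_\rho\cup\{1\}$ and falsifies $\varphi|_\rho$, so $A$ rejects.
Thus $\E X_i\geq\epsilon+\gamma$ in case (i). In case (ii), if $\rho$ witnesses
all of $\Psi$, then $(H\cup\Psi)|_\rho\subseteq H|_\rho\cup\{1\}$, so $A$
accepts because $\calS$ is restriction-closed. Thus
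$\E X_i\leq\epsilon-\gamma$ in case (ii).

Let $W$ be the product for the wrong answer: $\Wacc$ in case (i) and $\Wrej$ in
case (ii). Its factors are independent and positive, and each has mean at most
$1-\gamma^2$, so $\E W\leq(1-\gamma^2)^m$. The algorithm errs only if $W$ is at
least as large as the other product, in which event
\[
W^2\;\geq\;\Wrej\Wacc\;=\;\prod_{i=1}^m\bigl(1-\gamma^2(X_i-\epsilon)^2\bigr)
\;\geq\;(1-\gamma^2)^m.
\]
By Markov's inequality, this has probability at most
$(1-\gamma^2)^{m/2}\leq e^{-\gamma^2m/2}\leq\delta$.
\end{proof}

The statement in \cite{juba12} additionally assumes that the rules of the proof
system are restriction-closed, which we did not use. Its applications to
resolution, polynomial calculus and cutting planes therefore follow as before.

\paragraph{The cost of arithmetic.}
We charged unit cost for arithmetic. A reader who counts bit operations can
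keep the two products in the analysis only, and run Juba's rule, which needs
just a counter: reject iff $\sum_iX_i>\lfloor\epsilon m\rfloor$. Take
$m=\lceil\frac{4}{\gamma^2}\ln\frac{1}{\delta}\rceil$, form the products with
$\gamma/2$ in place of $\gamma$, and put $q=1-\gamma^2/4$. Exactly as above,
$\Wrej\Wacc\geq q^m$ and $\E W\leq(1-\gamma^2/2)^m\leq q^{2m}$. When the
counter gives the wrong answer, the factors of the product for the {\em right}
answer average at most $1$, so that product is at most $1$ by the
arithmetic--geometric mean inequality. Then $W\geq q^m$, which has probability
at most $q^m\leq\delta$.

\paragraph{The role of the hypothesis $1$.}
The proof in \cite{juba12} assumes tacitly that a proof stays in $\calS$ when
assertions of the hypothesis $1$ are relabeled as axioms. Whenever this holds,
$H|_\rho\cup\{1\}\vdash_\calS\varphi|_\rho$ implies
$H|_\rho\vdash_\calS\varphi|_\rho$. We may then omit $1$ from the calls to $A$,
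and our convention about $|H|$ is not needed. In general, charging for $1$
merely replaces $|H|$ by $|H|+1$ in the running time, which changes a
polynomial or quasipolynomial bound by at most a constant factor.
Appendix~\ref{app} shows that for arbitrary $\calS$ and $T$, some such
convention is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Directions for future work}

Our gamblers stake the same fraction $\gamma$ in every round and play for a
fixed number of rounds. Betting tests can also adapt their stakes and stop
early~\cite{wsr24}. Since each round here costs a call to a theorem prover, it
would be worth finding out how many calls this saves in implementations such as
that of Rader et al.~\cite{rmbj21}.

\appendix
\section*{Appendix}

\section{The necessity of accounting for the hypothesis $1$}\label{app}

Nothing in this appendix is used in the proof of Theorem~\ref{main}. In both
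examples the proof system has $1$ as an axiom, and its only rules are axioms
whose restrictions are again axioms. So it is restriction-closed in the sense
of \cite{juba12}, and all of the assumptions stated there are met. We fix
$\epsilon=1/2$ and $\gamma=\delta=1/4$.

\begin{proposition}[The original reduction can fail]
There are $\calS$, $A$ and an instance of case (ii) for which
$A(\varphi|_\rho,H|_\rho)$ rejects on every example.
\end{proposition}
\begin{proof}
Let $1$ be the only axiom, and let $\calS$ consist of the one-line proofs that
assert a hypothesis. Then $H\vdash_\calS\varphi$ iff $\varphi\in H$. So $\calS$
is restriction-closed, and testing whether $\varphi\in H$ solves its limited
decision problem. Take $H=\emptyset$ and $\varphi=\psi_1=x_1$, let $D$ always
set $x_1=1$, and let $M$ hide nothing. Case (ii) holds, but every call is
$A(1,\emptyset)$, which rejects.
\end{proof}

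\begin{proposition}[The size convention is needed]
If Theorem~\ref{main} holds for all $\calS$ and $T$ when the formula $1$ is
given positive size, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proposition}
\begin{proof}
Let the axioms be all tautologies, and let $\calS$ consist of the two-line
proofs that assert the hypothesis $1$ and then an axiom. Restrictions preserve
$1$ and preserve tautologies, so $\calS$ is restriction-closed. Let $A$ reject
at once if $H$ is empty, and otherwise test by brute force whether $\varphi$ is
a tautology. This solves the limited decision problem, and since every nonempty
$H$ has positive size, we may take $T(n,|\varphi|,0)$ to be polynomial.

Now let $H=\emptyset$ and let $M$ hide everything. A tautology $\varphi$ falls
under case (ii) with $\Psi=\{1\}$. Any other $\varphi$ falls under case (i)
when $D$ is concentrated on a falsifying assignment. The examples are all equal
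to $*^n$ either way, so we can simulate them. The promised algorithm thus
recognizes tautologies in polynomial time with error at most $1/4$. This
problem is coNP-complete, and BPP is closed under complement.
\end{proof}

\end{document}
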